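# Sharp Partial Synchronization: Characterizing Layer-wise Local SGD with Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial synchronization averages different layers of a model at different iterations, so local SGD can hide communication behind computation. The DreamDDP analysis bounds its extra error on strongly convex objectives by $O(\kappa H^2G^2/(\mu R^2))$. Here $H$ is the synchronization period, $R$ the number of iterations, $\mu$ the strong convexity parameter, $\kappa$ the condition number, and $G$ a bound on the gradients.

We determine the sharp stochastic rate. Suppose layer $l$ has noise level $\sigma_l$ and condition number $\kappa_l$, and is averaged periodically $N_l$ times among $K$ workers. Up to an exponentially small initialization term, the error is at most of order

$$\frac1{\mu R}\sum_l\sigma_l^2\Big(\frac1K+\min\Big\{1,\frac{\kappa_l}{N_l}\Big\}\Big).$$

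We prove that (1) this bound holds for coupled layers and any staggering, without bounded gradients; (2) for $R\ge\kappa K$, no preset choice of synchronization times, nonnegative averaging weights and stepsizes in $[0,1/(2\mu)]$ improves it; and (3) signed weights and stepsizes do improve it, reducing the rounds for linear speedup from $\Theta(\kappa K)$ to $O(\kappa\log K)$ with no second copy of the model.

## 1 Introduction

When workers are joined by slow links, exchanging gradients at every step dominates the training time. Local SGD (LSGD) [2] instead averages the models once every $H$ steps. Local SGD with partial synchronization (PLSGD) [1, 6] spreads this exchange over the period. Each layer is averaged in place at its own time, while other layers are being computed.

Tang et al. [1] built DreamDDP on this method. Their main theorem treats a $\beta$-smooth, $\mu$-strongly convex objective with $\kappa=\beta/\mu$, gradient variance at most $\sigma^2$, and gradient second moment at most $G^2$. For stepsizes $4/(\mu(a+r))$ with $a>\max\{16\kappa,H\}$, it gives

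$$\mathbb Ef(\hat w_R)-f^*\le\frac{\mu a^3}{2S_R}D^2+\frac{4R(R+2a)}{\mu KS_R}\sigma^2+\frac{256R}{\mu^2S_R}G^2H^2\beta, \tag{1}$$

where $D=\|w_0-w^*\|$, $S_R=\sum_{r<R}(a+r)^2$, and $\hat w_R$ is a weighted average of the iterates.

However, (1) certifies *linear speedup*, meaning error $O(\sigma^2/(\mu KR))$, only when the number of rounds grows like $\sqrt R$. It also shows no benefit from averaging some layers more often than others. Better bounds are known for full synchronization [3, 4], but their proofs use times at which all workers hold the same model. A staggered schedule need not have any such time after initialization.

In this work, we analyze PLSGD without bounding the distance between workers. Our contributions are the following.

- **A layer-wise upper bound (Theorem 1).** We improve every term of (1), replace $G^2H^2$ by $\sigma^2(H-1)$, and drop the conditions on $G$ and on $a>H$. Each layer pays only for its own noise, smoothness and period.
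- **A matching lower bound (Theorem 2).** It allows stepsizes that vary across iterations, workers and layers, together with arbitrary synchronization times. To our knowledge, it is new even for full synchronization.
- **Signed synchronization (Theorem 3).** A rescaled in-place all-reduce beats this lower bound, with exponentially better dependence of the number of rounds on $K$.
- **A separation from full synchronization (Section 4).** Layer-wise periods can save an unbounded factor of communication over optimally tuned LSGD.

## 2 Data-Parallel Training with Partial Synchronization

This section fixes the setting and describes the obstacles to a sharp analysis.

### 2.1 Objective and Gradient Noise

A model $w=(w^1,\dots,w^L)\in\mathbb R^d$ has $L$ layers of sizes $d_l$. The objective $f$ is differentiable, with minimizer $w^*$ and minimum $f^*$.

**Assumption 1.** There are $\mu>0$ and $\beta_1,\dots,\beta_L$ such that, for all $v,w$,

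$$\frac\mu2\|v-w\|^2\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle\le\frac12\sum_l\beta_l\|v^l-w^l\|^2 .$$

We write $\beta=\max_l\beta_l$, $\kappa_l=\beta_l/\mu$ and $\kappa=\beta/\mu$. The objective need not be separable across layers.

**Assumption 2.** At iteration $r$, worker $k$ receives $g_r^k=\nabla f(w_r^k)+\xi_r^k$. Conditionally on the past, the $\xi_r^k$ are independent across workers, have mean zero, and satisfy $\mathbb E\|\xi_r^k\|^2\le\sigma^2$ and $\mathbb E\|\xi_r^{k,l}\|^2\le\sigma_l^2$.

The setting of [1] is covered by taking $\beta_l=\beta$ and $\sigma_l=\sigma$. To use both noise bounds at once, for $c\in[0,\infty)^L$ we put

$$\mathcal V(c)=\min\Big\{\sum_lc_l\sigma_l^2,\ \sigma^2\max_lc_l\Big\}.$$

### 2.2 Local SGD with Layer-wise Schedules

**Definition 1 (Partial Synchronization).** Fix a set $\mathcal T_l$ of synchronization times for each layer. All workers start at $w_0$. For $r=0,\dots,R-1$,

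$$w_{r+1}^{k,l}=\begin{cases}w_r^{k,l}-\eta_rg_r^{k,l},&r+1\notin\mathcal T_l,\\[2pt] \frac1K\sum_j\big(w_r^{j,l}-\eta_rg_r^{j,l}\big),&r+1\in\mathcal T_l.\end{cases} \tag{2}$$

Let $\tau_l(r)$ be the largest element of $\mathcal T_l\cup\{0\}$ not exceeding $r$. Layer $l$ has *period at most $H_l$* if $r-\tau_l(r)\le H_l-1$ for all $r<R$. Given weights $p_r>0$, the output is

$$\hat w_R=\frac{\sum_{r<R}\sum_kp_rw_r^k}{K\sum_{r<R}p_r}.$$

Synchronous SGD (S-SGD) has $H_l=1$. Full synchronization uses the same set $\mathcal T_l$ for all layers. The schedules of DreamDDP, including its extra synchronizations in idle time, are also covered.

### 2.3 Challenges of a Sharp Analysis

**Challenge 1: How can we proceed without consensus?** Existing proofs bound the model divergence $\Gamma_r=\frac1K\sum_k\|w_r^k-\bar w_r\|^2$, where $\bar w_r$ is the mean model. Full synchronization resets $\Gamma_r$ to zero, which leads to $\mathbb E\Gamma_r=O(\eta^2H\sigma^2)$ [3, 4]. Under staggering, disagreement passes from one layer to another through the gradient. Earlier analyses control this by bounded gradients [1] or by stepsizes of order $1/(\beta H)$ [6].

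**Challenge 2: How can we rule out every tuning?** The lower bounds in [3, 5] use a constant stepsize and create a bias along a sharply curved direction. A final phase of small steps may remove such a bias. We need one that persists under every schedule.

## 3 Sharp Rates for Partial Synchronization

We first bound the error of PLSGD (Section 3.1). We then show that the bound is optimal among averaging methods (Section 3.2), and finally go past it by using signs (Section 3.3).

### 3.1 Upper Bound: Each Layer Pays for Its Own Period

Besides the stepsizes of [1], we use the following family, which forgets the initial point exponentially fast.

**Definition 2 (Plateau Stepsizes).** Let $M$ be an integer with $16\kappa\le M\le R/4$, and let $n=\lfloor R/4\rfloor$. With $(x)_+=\max\{x,0\}$, set

$$u_r=\min\{M,\,16\kappa+(r-n)_+\}+(r-3n)_+,\qquad \eta_r=\frac4{\mu u_r},\qquad p_r=\eta_r\prod_{t=0}^r\Big(1-\frac3{u_t}\Big)^{-1}.$$

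**Theorem 1.** *Let Assumptions 1 and 2 hold, and run (2) with any schedule in which layer $l$ has period at most $H_l$.*

*(a) Let $\eta_r=4/(\mu(a+r))$ and $p_r=(a+r)^2$ with $a\ge16\kappa$. Put $h_l=\min\{a+R,\,32\kappa_l(H_l-1)\}$. Then*

$$\mathbb Ef(\hat w_R)-f^*\le\frac{\mu a^3}{4S_R}D^2+\frac{2R(R+2a)}{\mu KS_R}\sigma^2+\frac{4R}{\mu S_R}\mathcal V(h).$$

*(b) Let $R\ge68\kappa$ and use Definition 2 with $M=\lceil16\kappa\rceil$. Put $\theta_l=\min\{1,\,\kappa_l(H_l-1)/R\}$. Then*

$$\mathbb Ef(\hat w_R)-f^*\le\mu D^2e^{-3R/(64\kappa)}+\frac{32\sigma^2}{\mu KR}+\frac{2^{13}\,\mathcal V(\theta)}{\mu R}.$$

**Proof Sketch.** We give each worker its own virtual model. It is obtained by removing, layer by layer, the centered noise that the next averaging will cancel. The virtual models may disagree, but averaging acts on them as an orthogonal projection that fixes $w^*$. It therefore cannot increase their mean squared distance to $w^*$. The gap between real and virtual models consists of noise alone, so its variance splits over layers. The full proof is in the Appendix.

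**Remark.** In the setting of [1], the last term in (a) is at most $128R\beta(H-1)\sigma^2/(\mu^2S_R)$, and one may assume $\sigma\le G$. Thus (a) improves (1) term by term, for the same algorithm and output. In both parts the stepsizes are independent of the schedule. The proof also bounds the loss of a uniformly random worker at a random time drawn proportionally to $p_r$, so the weighted average need not be stored.

### 3.2 Lower Bound: Optimality among Averaging Methods

**Definition 3 (Averaging Scheme).** An averaging scheme fixes in advance:

- stepsizes $\eta_r^{k,l}\in[0,1/(2\mu)]$ and sets $\mathcal T_l$;
- nonnegative $K\times K$ matrices $C_r^l$ with unit row sums, equal to the identity when $r\notin\mathcal T_l$;
- for each layer, a convex combination of $\{w_r^{k,l}:0\le r\le R,\ 1\le k\le K\}$ to serve as the output $\hat w^l$.

Starting from $w_0$, it iterates

$$w_{r+1}^{k,l}=\sum_jC_{r+1}^l(k,j)\big(w_r^{j,l}-\eta_r^{j,l}g_r^{j,l}\big).$$

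Layer $l$ uses $1+|\mathcal T_l\cap\{1,\dots,R-1\}|$ *rounds*, counting one for the output.

This class allows warmup, decay, layer-wise learning rates, growing intervals, gossip, and last-iterate output. For positive integers $N_1,\dots,N_L$, define

$$\mathcal E=\sum_l\mathcal E_l,\qquad\mathcal E_l=\frac{\sigma_l^2}{\mu R}\Big(\frac1K+\min\Big\{1,\frac{\kappa_l}{N_l}\Big\}\Big).$$

**Theorem 2.** *Let $d_l\ge3$, $\kappa_l\ge3$ and $\sigma_l>0$ for all $l$. Let $\sigma^2=\sum_l\sigma_l^2$, $D>0$ and $R\ge\kappa K$. There is an instance satisfying Assumptions 1 and 2, with $\|w_0-w^*\|=D$, on which every averaging scheme with at most $N_l$ rounds in each layer $l$ satisfies*

$$\mathbb Ef(\hat w)-f^*\ge2^{-26}\min\{\mu D^2,\mathcal E\}.$$

**Proof Sketch.** In our instance, noise in a sharp direction pushes the model along a flat direction. The scheme must take enough steps to forget its initial position in the flat direction. If that progress is concentrated in a few steps, the variance is large. If it is spread out, the workers fluctuate between synchronizations and the push accumulates. The Appendix gives the full argument.

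**Corollary 1.** *In the setting of Theorem 2, suppose also that $R\ge68\kappa$ and $\mathcal E\le\mu D^2\le e^{3R/(64\kappa)}\mathcal E$. Then the smallest worst-case error of an averaging scheme with at most $N_l$ rounds in each layer $l$ is $\Theta(\mathcal E)$, with absolute constants. Periodic PLSGD attains it.*

**Remark.** Shifting the phases of the layers adds at most one round per layer and leaves Theorem 1 unchanged. A system can therefore choose the phases purely to maximize overlap.

### 3.3 Signed Synchronization: Passing the Barrier in Place

An outer learning rate [14, 15] lets workers take small local steps and amplifies their combined displacement. It normally requires storing the last synchronized model. We obtain a similar amplification by moving the workers in opposite directions.

Let $K\ge2$. Assign $b_k=-\sqrt K$ to $\lfloor K/2\rfloor$ workers and $b_k=(K+\lfloor K/2\rfloor\sqrt K)/\lceil K/2\rceil$ to the others. Then

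$$\frac1K\sum_kb_k=1,\qquad |b_k|\ge\sqrt K. \tag{3}$$

**Definition 4 (Signed Synchronization).** Use Definition 2, and let $\mathcal L_{\rm f}=\{l:64\kappa_lH_l\le M\}$. For $l\in\mathcal L_{\rm f}$, let $r_l$ be the first element of $\mathcal T_l$ that is at least $2n$. For other layers, let $r_l=\infty$. Layer $l$ follows (2) for $r<r_l$. For $r\ge r_l$ it follows

$$w_{r+1/2}^{k,l}=w_r^{k,l}-\frac{\eta_r}{b_k}g_r^{k,l},\qquad w_{r+1}^{k,l}=\begin{cases}w_{r+1/2}^{k,l},&r+1\notin\mathcal T_l,\\[2pt] \frac1K\sum_jb_jw_{r+1/2}^{j,l},&r+1\in\mathcal T_l.\end{cases}$$

A synchronization is still one in-place all-reduce, preceded by a scalar multiplication.

**Theorem 3.** *Under Assumptions 1 and 2, for any schedule with periods at most $H_l$, signed synchronization satisfies*

$$\mathbb Ef(\hat w_R)-f^*\le2\mu D^2e^{-3R/(64\kappa)}+\frac{64}{\mu R}\Big(\frac{5\sigma^2}K+\sigma^2e^{-R/(4M)}+\sum_{l\notin\mathcal L_{\rm f}}\sigma_l^2\Big).$$

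**Proof Sketch.** The $b$-weighted mean moves by the ordinary average gradient, while each worker's own steps have at least $K$ times less variance. Noise received before the switch is forgotten exponentially during the second plateau. The details are in the Appendix.

**Remark.** Take $M=\lceil64\max_l\kappa_lH_l\rceil$. The stochastic error is then $O(\sigma^2/(\mu KR))$ as soon as $R\ge4M\ln(eK)$.

## 4 Communication Cost Studies

This section compares the guarantees, omitting initialization terms and absolute constants. Statements of necessity assume the setting of Corollary 1 and sufficiently large $K$.

### 4.1 Rounds for Linear Speedup

**Table 1.** Error in addition to $\sigma^2/(\mu KR)$, for $\beta_l=\beta$ and a common period $H\le R/(260\kappa)$.

| Result | Scope | Extra error | Rounds $R/H$ |
|---|---|---|---|
| [1, Thm. 1], upper | partial | $\frac{\kappa H^2G^2}{\mu R^2}$ | $\frac G\sigma\sqrt{\kappa KR}$ |
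| [3, Thm. 2], upper | full only | $\frac{\kappa H\sigma^2}{\mu R^2}\log(9+\frac R\kappa)$ | $\kappa K\log(9+\frac R\kappa)$ |
| [3, Thm. 3], lower | full, constant stepsize | $\frac{\kappa\sigma^2}{\mu R^2}$ | no restriction |
| Theorem 1, upper | partial | $\frac{\kappa H\sigma^2}{\mu R^2}$ | $\kappa K$ suffice |
| Theorem 2, lower | all averaging schemes | $\frac{\kappa H\sigma^2}{\mu R^2}$ | $\kappa K$ needed |
| Theorem 3, upper | partial, signed | $\frac{\sigma^2}{\mu R}e^{-R/(260\kappa H)}$ | $\kappa\log K$ suffice |

### 4.2 Allocating Communication to Layers

Let $\sigma^2=\sum_l\sigma_l^2$ with all $\sigma_l>0$. Define

$$\Lambda=\sum_l\sigma_l\sqrt{\kappa_ld_l},\qquad\tilde N_l=\frac{K\Lambda\sigma_l}{\sigma^2}\sqrt{\frac{\kappa_l}{d_l}},$$

and average layer $l$ at multiples of $H_l=\lceil R/\tilde N_l\rceil$. Then $\mathcal V(\theta)\le\sum_l\kappa_l\sigma_l^2/\tilde N_l=\sigma^2/K$, so Theorem 1(b) gives linear speedup. Including the output, the number of averaged coordinates is at most

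$$d+\sum_ld_l\tilde N_l=d+K\Lambda^2/\sigma^2.$$

**Example 1 (Uneven Noise).** Let $\kappa_l=\kappa$, $d_l=d/L$, $\sigma_l\propto1/l$ and $\kappa K\ge L\ge2$. This schedule averages $O(\kappa Kd\log^2L/L)$ coordinates. By Theorem 2, any averaging scheme with full synchronization needs $\Omega(\kappa Kd)$. Partial synchronization thus saves a factor $\Omega(L/\log^2L)$ over every such scheme.

## 5 Related Works

**Partial Synchronization.** The closest works are DreamDDP [1] and Lee et al. [6]. The latter prove a nonconvex bound with layer-wise smoothness and noise, for a common period and stepsizes $O(1/(\beta H))$. FedLAMA [7] adapts the intervals by layer and has a nonconvex guarantee. Streaming DiLoCo [8] and LOSCAR-SGD [9] combine partial averaging with overlapped communication.

**LSGD.** The stepsizes and weights in Theorem 1(a) are those of Stich [2]. Linear dependence on $H$ under full synchronization appears in [3, 4, 13]. Spiridonoff et al. [10] obtain linear speedup with a number of rounds linear in $K$ by lengthening the intervals. Patel et al. [11] give recent rates for heterogeneous data. Our upper bounds build on perturbed iterate analysis [12, 13]. The new ingredient is the use of a separate, noise-corrected virtual model for each worker in place of the mean model.

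**Lower Bounds.** Woodworth et al. [3] use piecewise quadratics to bias LSGD. Glasgow et al. [5] make this approach tight for general convex objectives and a constant stepsize. Our instance is also piecewise quadratic, but it transfers the bias to a flat direction. A related drift along flat directions is studied by Gu et al. [17] in the context of generalization.

**Outer Optimizers.** The benefit of small local steps with a large outer step is known [14, 15]. Accelerated mini-batch methods with additional buffers have a better dependence on $\kappa$ than Theorem 3 (see [16]). The contribution of Theorem 3 is to achieve amplification in place and under staggered layer-wise schedules.

## 6 Limitations

**Scope of the Lower Bound.** Theorem 2 does not cover momentum or schedules that react to observed gradients, and it does not address the initialization term. The condition $R\ge\kappa K$ cannot simply be deleted: S-SGD has $\theta=0$, whereas $\mathcal E$ with $N_l=R$ stays positive as $K\to\infty$.

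**Practical Training.** We assume a shared, strongly convex objective and exact arithmetic. Signed weights can amplify rounding errors by a factor of order $\sqrt K$. We report no experiments and have not optimized the constants.

## 7 Conclusion

The stochastic error of partial synchronization is a sum of layer-wise costs, even when the layers are coupled and the workers never agree. For $R\ge\kappa K$, this sum is optimal among averaging schemes up to an absolute constant. It gives a rule for dividing communication among layers and a provable advantage over full synchronization. Signed synchronization reduces the number of rounds further while keeping the updates in place.

## Appendix

We prove the results in the order in which they were stated.

### A. The Upper Bound

Capital letters denote stacks $X=(x^1,\dots,x^K)$, with inner product $\langle X,Y\rangle=\frac1K\sum_k\langle x^k,y^k\rangle$. Let $X^l$ be the stack of $l$-th layers, and put

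$$\|X\|_B^2=\sum_l\beta_l\|X^l\|^2,\qquad\|X\|_{B^{-1}}^2=\sum_l\|X^l\|^2/\beta_l.$$

Let $W^*=(w^*,\dots,w^*)$ and $F(W)=\frac1K\sum_kf(w^k)$, so that $\nabla F(W)=(\nabla f(w^k))_k$. Minimizing the upper bound in Assumption 1 over $v$ gives

$$\|\nabla F(W)\|_{B^{-1}}^2\le2(F(W)-f^*). \tag{4}$$

Set $\Delta_r=\mathbb EF(W_r)-f^*$. By convexity, $\mathbb Ef(\hat w_R)-f^*\le\sum_rp_r\Delta_r/\sum_rp_r$. Time sums without limits run from $0$ to $R-1$.

A bar denotes the mean over workers. With $\nu_{t,l}=\frac1K\sum_k\mathbb E\|\xi_t^{k,l}\|^2$, Assumption 2 gives

$$\mathbb E\|\bar\xi_t^l\|^2=\frac{\nu_{t,l}}K,\qquad\sum_l\nu_{t,l}\le\sigma^2,\qquad\sum_lc_l\nu_{t,l}\le\mathcal V(c).$$

Call stepsizes and weights *admissible* if the $\eta_r\in(0,1/(4\beta)]$ are nonincreasing and $p_r=A_r\eta_r$, where the positive numbers $A_{-1},A_0,\dots$ satisfy $(1-\frac34\mu\eta_r)A_r\le A_{r-1}$. Lemmas 1–3 assume admissibility.

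**Lemma 1. Descent of virtual models.** *Let $W_r,V_r$ be determined by the noise before iteration $r$, with $V_0=W_0$ and*

$$V_{r+1}=P_r\big(V_r-\eta_r(\nabla F(W_r)+Z_r)\big). \tag{5}$$

*Here $P_r$ averages a deterministic set of layers over workers, and $Z_r$ has conditional mean zero. With $E_r=W_r-V_r$,*

$$\sum_rp_r\Delta_r\le A_{-1}D^2+\sum_rp_r\big(7\,\mathbb E\|E_r\|_B^2+\eta_r\mathbb E\|Z_r\|^2\big).$$

*Proof.* Let $\Phi_r=\mathbb E\|V_r-W^*\|^2$. The map $P_r$ is an orthogonal projection fixing $W^*$, so

$$\Phi_{r+1}\le\Phi_r-2\eta_r\mathbb E\langle\nabla F(W_r),W_r-W^*-E_r\rangle+\eta_r^2\mathbb E\|\nabla F(W_r)\|^2+\eta_r^2\mathbb E\|Z_r\|^2 .$$

Write $e=F(W_r)-f^*$. Strong convexity, Young's inequality and (4) give

$$\begin{aligned}
2\langle\nabla F(W_r),W_r-W^*\rangle&\ge2e+\mu\|W_r-W^*\|^2\ge2e+\tfrac34\mu\|V_r-W^*\|^2-3\mu\|E_r\|^2,\\
2\langle\nabla F(W_r),E_r\rangle&\le\tfrac14\|\nabla F(W_r)\|_{B^{-1}}^2+4\|E_r\|_B^2\le\tfrac12e+4\|E_r\|_B^2,\\
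\eta_r\|\nabla F(W_r)\|^2&\le2\eta_r\beta e\le\tfrac12e.
\end{aligned}$$

Since $\mu\|E_r\|^2\le\|E_r\|_B^2$, we obtain

$$\Phi_{r+1}\le(1-\tfrac34\mu\eta_r)\Phi_r-\eta_r\Delta_r+7\eta_r\mathbb E\|E_r\|_B^2+\eta_r^2\mathbb E\|Z_r\|^2 .$$

Multiply by $A_r$ and telescope. ∎

**Lemma 2. Slowly varying weights.** *Fix $l$. Let $e_t\ge0$ vanish unless $8\eta_t\beta_l(H_l-1)\le1$. Then*

$$7\sum_rp_r\sum_{t=\tau_l(r)}^{r-1}e_t\le8(H_l-1)\sum_tp_te_t .$$

*Proof.* The term $e_t$ occurs only for $t<r\le t+H_l-1$. If $e_t>0$, then for these $r$,

$$A_t\ge A_r\prod_{i=t+1}^r(1-\tfrac34\mu\eta_i)\ge A_r\big(1-\tfrac34\mu\eta_t(H_l-1)\big)\ge\tfrac{29}{32}A_r .$$

Together with $\eta_r\le\eta_t$, this gives $7p_r\le8p_t$. ∎

**Lemma 3. Layer-wise cost of noise.** *The iterates (2) satisfy*

$$\sum_rp_r\Delta_r\le A_{-1}D^2+\sum_tp_t\eta_t\sum_l\nu_{t,l}\Big(\frac1K+\min\{1,8\eta_t\beta_l(H_l-1)\}\Big).$$

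*Proof.* Let $\chi_{t,l}=1$ if $8\eta_t\beta_l(H_l-1)\le1$, and $\chi_{t,l}=0$ otherwise. Define $V_r=W_r-E_r$, where

$$E_r^{k,l}=-\sum_{t=\tau_l(r)}^{r-1}\chi_{t,l}\,\eta_t(\xi_t^{k,l}-\bar\xi_t^l),\qquad Z_r^{k,l}=\xi_r^{k,l}-\chi_{r,l}(\xi_r^{k,l}-\bar\xi_r^l).$$

Let $P_r$ average the layers with $r+1\in\mathcal T_l$. We check (5) on each layer.

- If $r+1\notin\mathcal T_l$, then $E_{r+1}^{k,l}=E_r^{k,l}-\eta_r(\xi_r^{k,l}-Z_r^{k,l})$. Subtracting this from (2) gives (5).
- If $r+1\in\mathcal T_l$, then $E_{r+1}^l=0$. Both $E_r^{k,l}$ and $\xi_r^{k,l}-Z_r^{k,l}$ have mean zero over workers, so the right sides of (2) and (5) agree.

Martingale differences are orthogonal, and centering over workers does not increase the norm. Hence

$$\mathbb E\|E_r^l\|^2\le\sum_{t=\tau_l(r)}^{r-1}\chi_{t,l}\eta_t^2\nu_{t,l},\qquad\mathbb E\|Z_t^l\|^2\le\nu_{t,l}\Big(\frac1K+1-\chi_{t,l}\Big).$$

Insert these bounds into Lemma 1 and apply Lemma 2 with $e_t=\chi_{t,l}\beta_l\eta_t^2\nu_{t,l}$. The coefficient of $p_t\eta_t\nu_{t,l}$ becomes

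$$\frac1K+1-\chi_{t,l}+8\chi_{t,l}\eta_t\beta_l(H_l-1),$$

which equals the stated one. ∎

**Lemma 4. Sums of plateau stepsizes.** *Definition 2 is admissible with $A_{-1}=1$ and $A_r=\prod_{t\le r}(1-3/u_t)^{-1}$. Moreover, $u_r\le R$ for $r<R$. With $S=\sum_rp_r$ and $r_*=\lfloor5n/2\rfloor$,*

$$\frac1S\le\mu e^{-3R/(64\kappa)},\qquad\frac1S\sum_tp_t\eta_t\le\frac{32}{\mu R},$$

$$\frac1S\sum_t\frac{p_t\eta_t}{u_t}\le\frac{256}{\mu R^2},\qquad\frac1S\sum_{t<r_*}p_t\eta_t\le\frac{32}{\mu R}e^{-R/(4M)}.$$

*Proof.* Since $M\le n$, we have $u_r=16\kappa$ for $r\le n$, $u_r=M$ for $2n\le r\le3n$, and $R/4\le u_{R-1}\le R$. Also $0\le u_r-u_{r-1}\le1$. Admissibility follows from $\frac34\mu\eta_r=3/u_r$.

The first $n+1\ge R/4$ factors give $A_{R-1}\ge e^{3R/(64\kappa)}\ge e^3$. Since $A_r-A_{r-1}=\frac34\mu p_r$,

$$S=\frac4{3\mu}(A_{R-1}-1)\ge\frac{A_{R-1}}\mu.$$

This proves the first bound. For $r\ge1$, the relations $A_{r-1}=(1-3/u_r)A_r$ and $u_{r-1}\ge u_r-1$ imply

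$$\frac{A_{r-1}}{u_{r-1}}\le\Big(1-\frac2{u_r}\Big)\frac{A_r}{u_r},\qquad\frac{A_{r-1}}{u_{r-1}^2}\le\Big(1-\frac1{u_r}\Big)\frac{A_r}{u_r^2}. \tag{6}$$

By induction,

$$\sum_{t\le r}\frac{A_t}{u_t^2}\le\frac{A_r}{2u_r},\qquad\sum_{t\le r}\frac{A_t}{u_t^3}\le\frac{A_r}{u_r^2}.$$

As $p_t\eta_t=16A_t/(\mu u_t)^2$, taking $r=R-1$ proves the second and third bounds.

Finally, $u_r=M$ for the $3n-r_*+1\ge R/8$ indices $r_*\le r\le3n$. Thus (6) gives $A_{r_*-1}/u_{r_*-1}\le e^{-R/(4M)}A_{R-1}/u_{R-1}$. Taking $r=r_*-1$ above proves the fourth bound. ∎

**Proof of Theorem 1.** For (a), take $A_r=\mu(a+r)^3/4$. This is admissible because $a\ge16\kappa$ and $u^3-3u^2\le(u-1)^3$ for $u\ge1$. We have $A_{-1}\le\mu a^3/4$ and $p_t\eta_t=4(a+t)/\mu$. Therefore

$$\sum_tp_t\eta_t\le\frac{2R(R+2a)}\mu,\qquad p_t\eta_t\min\{1,8\eta_t\beta_l(H_l-1)\}\le\frac{4h_l}\mu .$$

Apply Lemma 3 and divide by $S_R$.

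For (b), $M\le17\kappa\le R/4$, so Definition 2 applies. Since $u_t\le R$,

$$\min\{1,8\eta_t\beta_l(H_l-1)\}=\min\Big\{1,\frac{32\kappa_l(H_l-1)}{u_t}\Big\}\le\frac{32R}{u_t}\theta_l .$$

Apply Lemma 3 and the first three bounds of Lemma 4. ∎

### B. The Lower Bound

**The instance.** Let $f$ be a sum of one function per layer. In layer $l$, call the first three coordinates $x,y,z$, put $s=\sqrt{(\kappa_l-1)/2}$, and define

$$\phi_l(x,y,z)=\frac\mu2(x^2+y^2)+\mu z^2+\frac\mu2(sx-y)_+^2+\frac\mu2(-sx-y)_+^2 .$$

Every remaining coordinate contributes $\mu/2$ times its square. The function $\phi_l$ is continuously differentiable and piecewise quadratic. On each piece, its Hessian lies between $\mu I$ and $\mu\,\mathrm{diag}(1+2s^2,3,2)\preceq\beta_lI$. Thus Assumption 1 holds, with $w^*=0$ and $f^*=0$.

Add independent $\mathcal N(0,\sigma_l^2/2)$ noise to the $x$ and $z$ components of every gradient, and no other noise. Start with $y=D_l:=D\sqrt{\mathcal E_l/\mathcal E}$ in layer $l$ and all other coordinates zero. Then Assumption 2 holds and $\|w_0\|=D$. Differentiation gives

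$$\partial_x\phi_l=c(x,y)\,x\ \text{ with }c(x,y)\in[0,\beta_l],\qquad\partial_y\phi_l\le2\mu y-\mu s|x|,\qquad\partial_z\phi_l=2\mu z. \tag{7}$$

Fix a scheme and a layer $l$. Write $\alpha_r^k=2\mu\eta_r^{k,l}\in[0,1]$ and $m_r^k=\mathbb E|x_r^k|$. A *step* is a pair $(r,k)$ with $r<R$. The level sets of $\tau_l$ split $\{0,\dots,R-1\}$ into at most $N_l$ intervals. A *run* $(I,k)$ consists of the steps of worker $k$ in interval $I$.

**Lemma 5. Error decomposition.** *There are deterministic numbers $\rho,q_r^k,\pi_I^k\ge0$ with*

$$\rho+\sum_{r,k}q_r^k=1,\qquad\sum_k\pi_I^k\le1,\qquad q_r^k\le\pi_I^k\alpha_r^k\quad(r\in I),$$

*such that*

$$\mathbb E\phi_l(\hat x,\hat y,\hat z)\ge\frac\mu2\rho^2D_l^2+\frac{\mu\kappa_l}{24}\Big(\sum_{r,k}q_r^km_r^k\Big)^2+\frac{\sigma_l^2}{8\mu}\sum_{r,k}(q_r^k)^2 . \tag{8}$$

*Proof.* Let $\zeta_r^k$ be the noise in the $z$ coordinate. By (7),

$$\begin{aligned}
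y_{r+1}^k&\ge\sum_jC_{r+1}^l(k,j)\Big[(1-\alpha_r^j)y_r^j+\alpha_r^j\,\frac s2|x_r^j|\Big],\\
z_{r+1}^k&=\sum_jC_{r+1}^l(k,j)\Big[(1-\alpha_r^j)z_r^j-\alpha_r^j\,\frac{\zeta_r^j}{2\mu}\Big].
\end{aligned}$$

We describe the unrolled coefficients by a backward random walk. Its initial state, a time and a worker, is drawn from the output weights. In state $(r+1,k)$, it draws $j$ from $C_{r+1}^l(k,\cdot)$ and *tests* step $(r,j)$. It stops there with probability $\alpha_r^j$, and otherwise moves to state $(r,j)$.

Let $q_r^k$ be the probability of stopping at step $(r,k)$, and $\rho$ the probability of reaching a state at time $0$. Unrolling gives

$$\hat y\ge\rho D_l+\frac s2\sum_{r,k}q_r^k|x_r^k|,\qquad\hat z=-\frac1{2\mu}\sum_{r,k}q_r^k\zeta_r^k .$$

Now (8) follows from $\mathbb E\phi_l\ge\frac\mu2(\mathbb E\hat y)^2+\mu\mathbb E\hat z^2$ and $s^2\ge\kappa_l/3$.

Let $\pi_I^k$ be the probability that the walk tests some step of run $(I,k)$. Then $q_r^k\le\pi_I^k\alpha_r^k$. Within one interval, all tested steps belong to the same worker, so $\sum_k\pi_I^k\le1$. ∎

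**Lemma 6. Fluctuation within a run.** *Let $0<\delta\le1/(32\kappa_l)$. Suppose that an integer $\lambda\ge1$ satisfies $r-\lambda\ge\tau_l(r)$ and*

$$\sum_{t=r-\lambda+1}^{r-1}\alpha_t^k<\delta\le\sum_{t=r-\lambda}^{r-1}\alpha_t^k .$$

*Then $m_r^k\ge\sigma_l\delta/(4\mu\sqrt\lambda)$.*

*Proof.* Drop the superscripts and put $t_0=r-\lambda$. No averaging occurs at times $t_0+1,\dots,r$. Hence, for $t_0\le t<r$,

$$x_{t+1}=(1-\eta_tc_t)x_t-\eta_t\xi_t,$$

where $c_t\in[0,\beta_l]$ is determined by the past and $\xi_t$ is the noise in $x$.

Let $\epsilon=\beta_l\sum_{t_0<t<r}\eta_t\le\kappa_l\delta/2\le1/64$. For $t_0<t<r$, conditional Jensen's inequality gives $m_{t+1}\ge(1-\beta_l\eta_t)m_t$. Therefore $m_t\le m_r/(1-\epsilon)$ for these $t$.

With $X=\sum_{t=t_0}^{r-1}\eta_t\xi_t$, we have

$$x_r=(1-\eta_{t_0}c_{t_0})x_{t_0}-X-\sum_{t_0<t<r}\eta_tc_tx_t .$$

The variable $X$ is symmetric and independent of the first term. So the first two terms together have mean absolute value at least $\mathbb E|X|$. It follows that $m_r\ge\mathbb E|X|-\epsilon m_r/(1-\epsilon)$. Rearranging and using Cauchy–Schwarz,

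$$m_r\ge(1-\epsilon)\,\mathbb E|X|=(1-\epsilon)\frac{\sigma_l}{\sqrt\pi}\Big(\sum_{t=t_0}^{r-1}\eta_t^2\Big)^{1/2}\ge\frac{\sigma_l}2\cdot\frac{\delta}{2\mu\sqrt\lambda}.\qquad∎$$

**Proof of Theorem 2.** Denote the left side of (8) by $\mathrm{err}_l$. We show that

$$\mathrm{err}_l\ge\min\{\mu D_l^2/8,\ 2^{-26}\mathcal E_l\}. \tag{9}$$

Since $D_l^2=D^2\mathcal E_l/\mathcal E$, summing (9) over layers proves the theorem.

If $\rho\ge1/2$, the first term of (8) gives (9). Assume from now on that $\sum q_r^k\ge1/2$. There are $KR$ steps, so the last term of (8) and Cauchy–Schwarz give

$$\mathrm{err}_l\ge\frac{\sigma_l^2}{32\mu KR}. \tag{10}$$

Set $\delta=1/(32\max\{N_l,\kappa_l\})$. Call a step *heavy* if $q_r^k>\delta/K$, and *light* otherwise. The *mass* of a set of steps is the sum of its $q_r^k$.

*Case 1: the heavy steps have mass at least $1/4$.* Then $\sum(q_r^k)^2\ge\delta/(4K)\ge\kappa_l\delta/(4R)$, because $R\ge\kappa_lK$. By (8), $\mathrm{err}_l\ge\kappa_l\delta\sigma_l^2/(32\mu R)$.

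*Case 2: the light steps have mass at least $1/4$.* Put $\omega_I^k=\pi_I^k+1/K$, so that $\sum_k\omega_I^k\le2$. Every light step of run $(I,k)$ satisfies

$$q_r^k\le\omega_I^k\min\{\alpha_r^k,\delta\}. \tag{11}$$

Call $(r,k)$ *early* if $\sum_{t=\tau_l(r)}^{r-1}\alpha_t^k<\delta$. The early steps form an initial segment of each run. Their values of $\alpha$, excluding the last one, sum to less than $\delta$. By (11), the light early steps of a run have mass at most $2\delta\omega_I^k$. Over all runs, they have mass at most $4N_l\delta\le1/8$.

Call a step *good* if it is light and not early. The good steps therefore have mass $Q\ge1/8$. For each good step, let $\lambda_r^k$ be the least $\lambda$ with $\sum_{t=r-\lambda}^{r-1}\alpha_t^k\ge\delta$. Lemma 6 applies to it.

We next bound the average of these window lengths. Fix a step $(t,k)$ with $t\in I$, and consider the good steps $(r,k)$ with $r-\lambda_r^k\le t<r$. They all lie in run $(I,k)$. If $r'$ is the largest such $r$, minimality of $\lambda_{r'}^k$ gives $\sum_{t<i<r'}\alpha_i^k<\delta$. By (11), these steps have mass at most $2\delta\omega_I^k$. Summing over $(t,k)$ yields

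$$\sum_{\rm good}q_r^k\lambda_r^k\le4\delta R .$$

Lemma 6 and Jensen's inequality for $\lambda\mapsto\lambda^{-1/2}$ now give

$$\sum_{r,k}q_r^km_r^k\ge\frac{\sigma_l\delta}{4\mu}\sum_{\rm good}\frac{q_r^k}{\sqrt{\lambda_r^k}}\ge\frac{\sigma_l\delta}{4\mu}\cdot\frac{Q^{3/2}}{\sqrt{4\delta R}} .$$

By (8), $\mathrm{err}_l\ge\kappa_l\delta\sigma_l^2/(24\cdot2^{15}\mu R)$.

Since $\kappa_l\delta=\frac1{32}\min\{1,\kappa_l/N_l\}$, both cases give

$$\mathrm{err}_l\ge2^{-25}\frac{\sigma_l^2}{\mu R}\min\Big\{1,\frac{\kappa_l}{N_l}\Big\}.$$

Averaging this inequality with (10) proves (9). ∎

**Proof of Corollary 1.** Theorem 2 gives the lower bound. For the upper bound, average layer $l$ at multiples of $H_l=\lceil R/N_l\rceil$. This uses $\lceil R/H_l\rceil\le N_l$ rounds, and $\theta_l\le\min\{1,\kappa_l/N_l\}$. The method of Theorem 1(b) is an averaging scheme, and each term of its bound is $O(\mathcal E)$. ∎

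### C. Signed Synchronization

**Proof of Theorem 3.** We use the notation of Appendix A. For $l\in\mathcal L_{\rm f}$ we have $H_l\le n/64$, so $2n\le r_l\le2n+H_l-1\le r_*$. For $t\ge r_l$ we have $u_t\ge M$, and hence

$$\eta_t\beta_lH_l\le1/16. \tag{12}$$

Define $v_r^{k,l}=w_r^{k,l}$ for $r\le r_l$, and $v_r^{k,l}=\frac1K\sum_jb_jw_r^{j,l}$ for $r\ge r_l$. The two definitions agree at $r_l$ by (3), since the layer has just been averaged.

For $r<r_l$, equation (5) holds on layer $l$ with $Z_r^{k,l}=\xi_r^{k,l}$ and the scheduled averaging. For $r\ge r_l$, synchronization preserves the $b$-weighted mean, so $v_{r+1}^{k,l}=v_r^{k,l}-\eta_r\bar g_r^l$. Thus (5) holds with $Z_r^{k,l}=\bar\xi_r^l$ and with $P_r$ averaging layer $l$ at every such step.

For $r\le r_l$ we have $E_r^l=0$. For $r>r_l$,

$$E_r^{k,l}=\sum_{t=\tau_l(r)}^{r-1}\eta_t\big(\bar g_t^l-g_t^{k,l}/b_k\big).$$

The map $(g^k)_k\mapsto(\bar g-g^k/b_k)_k$ has norm at most $2$. By (3), it sends the noise $(\xi_t^{k,l})_k$ to a martingale difference with second moment at most $4\nu_{t,l}/K$. Split each $g$ into gradient and noise. Cauchy–Schwarz on the first part and orthogonality on the second give

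$$\mathbb E\|E_r^l\|^2\le8\sum_{t=\tau_l(r)}^{r-1}\eta_t^2\Big(H_l\,\mathbb E\|\nabla F(W_t)^l\|^2+\frac{\nu_{t,l}}K\Big).$$

Only times $t\ge r_l$ occur here. Lemma 2, (12) and (4) therefore yield

$$\begin{aligned}
7\sum_rp_r\mathbb E\|E_r\|_B^2&\le\sum_tp_t\sum_l\Big(\frac{\mathbb E\|\nabla F(W_t)^l\|^2}{4\beta_l}+\frac{4\eta_t\nu_{t,l}}K\Big)\\
&\le\frac12\sum_tp_t\Delta_t+\frac{4\sigma^2}K\sum_tp_t\eta_t .
\end{aligned}$$

Since every layer in $\mathcal L_{\rm f}$ has switched by time $r_*$, we also have

$$\mathbb E\|Z_t\|^2\le\frac{\sigma^2}K+\sigma^2\mathbf 1\{t<r_*\}+\sum_{l\notin\mathcal L_{\rm f}}\sigma_l^2.$$

Lemma 1 then gives

$$\frac12\sum_rp_r\Delta_r\le D^2+\Big(\frac{5\sigma^2}K+\sum_{l\notin\mathcal L_{\rm f}}\sigma_l^2\Big)\sum_tp_t\eta_t+\sigma^2\sum_{t<r_*}p_t\eta_t .$$

Multiply by $2/S$ and apply Lemma 4. ∎
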